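# When Does More Frequent Monitoring Encourage Experimentation? A Universal Ratio and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negoescu, Bimpikis, Brandeau & Iancu (2018) show that halving the interval between visits weakly lowers the belief at which a risky treatment is abandoned. Their argument needs one schedule to contain the other. We compare arbitrary intervals, for a good-or-bad arm with binary allocations and an infinite discounted horizon. For every Lévy signal that is never conclusive, shortening the interval by any real factor of at least 4 weakly lowers the threshold. When only Poisson life events are informative, the golden ratio suffices, whereas the factor 5/4 can raise the threshold. In that model, we also give an explicit necessary and sufficient condition for the threshold to be monotone over all intervals. The exact critical factors remain open.

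## A Non-Nested Monitoring Schedules

In this section, we formulate the comparison and reduce it to a question about one series. Negoescu et al. (2018, Appendix C, Lemma 4) consider a decision maker (DM) who revises a treatment every $\Delta$ units of time. They prove that the value function and the allocation to the risky arm satisfy $J^\Delta\ge J^{2\Delta}$ and $\alpha^\Delta\ge\alpha^{2\Delta}$. Their proof discards the extra visits, so it covers integer ratios only. Our aim is to find how much of the lemma survives for other ratios.

A safe arm earns expected reward at rate $m_0$. A risky arm of unknown type $\theta\in\{G,B\}$ earns at rate $m_\theta$, net of the disutility of life events, where $m_B<m_0<m_G$. The discount rate is $r>0$, and there are no stopping events. At times $0,\Delta,2\Delta,\dots$, the DM sees the record to date and chooses one arm for the next interval.

**Assumption 1.** *The laws $\mathbb P_G,\mathbb P_B$ of the risky arm's record are mutually absolutely continuous on every finite horizon. The log-likelihood ratio $X_t$ of $G$ against $B$ is a Lévy process under both, relative to the filtration of the record.*

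This allows any combination of Brownian rewards, Poisson life events, and mild or severe events, with positive rates under both types. Let $V(t)$ be the total variation distance between the two laws on $[0,t]$.

**Lemma 1.** *Under Assumption 1, with ties resolved in favor of the safe arm, $\alpha^\Delta(p)=1$ exactly when the belief $p$ that the arm is good exceeds $p^\Delta$, where*

$$\frac{p^\Delta}{1-p^\Delta}=\frac{m_0-m_B}{m_G-m_0}\,e^{-S(\Delta)},\qquad S(\Delta)\overset{\text{def}}{=}\sum_{n\ge1}\frac{e^{-rn\Delta}V(n\Delta)}{n}.\tag{1}$$

All proofs are collected in Section E. Lemma 1 is an application of classical fluctuation theory, in the manner of Darling, Liggett & Taylor (1972), and a related undiscounted series appears in Lorden (1977). Since $S$ does not involve $m_0$, ordering the thresholds also orders the arm's Gittins indices at every belief.

The closest comparison that we know of is due to Noba, Pérez, Yamazaki & Zhang (2026). They express the index of a Lévy arm with renewal decision times through a Wiener–Hopf factor, and prove that it increases with the decision rate when those times are Poisson. Poisson schedules can be nested by thinning, which is impossible for periodic schedules with a non-integer ratio. For periodic schedules, Dupuis & Wang (2005) expand the stopping boundary of a fixed diffusion as $\Delta\to0$. The orderings below hold at every $\Delta$.

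## B A Universal Ratio

In this section, we show that a large enough ratio can replace nesting, with one constant for all signals.

**Theorem 1.** *Under Assumption 1, $p^\Delta\le p^{\rho\Delta}$ for every $\Delta>0$ and every real $\rho\ge4$. Equivalently, $\alpha^\Delta(p)\ge\alpha^{\rho\Delta}(p)$ for all $p$.*

To see the difficulty, note that $S(\Delta)$ is a Riemann sum of the nonincreasing function

$$f(t)\overset{\text{def}}{=}e^{-rt}V(t)/t .$$

A coarse sum can exceed a fine one if $f$ stays flat up to each coarse visit and falls just afterwards. Convexity would exclude this, but $f$ need not be convex, even for Poisson signals. We use the following substitute, which says that a fall must be preceded by a comparable one.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be exchangeable and integrable, with $n\ge4$, and put $A_k=\mathbb E\big[(\xi_1+\dots+\xi_k)^+\big]/k$. Then*

$$A_{n-1}-A_n\le3\,(A_{n-3}-A_{n-1}).$$

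*No constant smaller than 3 works for all $n$.*

The case $A_2-A_3\le A_1-A_2$ of such a comparison is the inequality of Popoviciu (1965). Our reduction to two-valued populations, and the number $4/9$ in the proof, have counterparts in Mattner (2003), who bounds the mean absolute deviation of averages of independent, identically distributed variables.

The same argument gives a fact about sampled Lévy processes that does not refer to bandits.

**Corollary 1.** *If $Z$ is a Lévy process with negative mean and finite variance, then $\mathbb E\sup_{n\ge0}Z_{n\Delta}\ge\mathbb E\sup_{n\ge0}Z_{n\rho\Delta}$ for all $\Delta>0$ and $\rho\ge4$.*

## C Learning Only from Life Events

In this section, we return to the signal used in Appendix C of Negoescu et al. (2018). In this *event-only model*, the DM learns from a Poisson process of rate $\lambda_\theta$, with $0<\lambda_G<\lambda_B$. One event cancels the evidence from an event-free spell of length

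$$t_0\overset{\text{def}}{=}\frac{\ln(\lambda_B/\lambda_G)}{\lambda_B-\lambda_G}.$$

Our next result improves the constant for this model and limits any further improvement.

**Theorem 2.** *Consider the event-only model, and let $\varphi=(1+\sqrt5)/2$.*

*(i) $p^\Delta\le p^{\rho\Delta}$ for every $\Delta>0$ and every real $\rho\ge\varphi$.*

*(ii) If $\ln(\lambda_B/\lambda_G)$ and $rt_0$ are both sufficiently small, then $p^{t_0}>p^{5t_0/4}$.*

Define the *critical ratio* of a class of models as the least $R\ge1$ such that $p^\Delta\le p^{\rho\Delta}$ throughout the class, for all $\Delta$ and all $\rho\ge R$. Since $S$ is continuous, the critical ratio lies in $(5/4,\varphi]$ for event-only models and in $(5/4,4]$ under Assumption 1. We have not determined either value exactly.

For a given instance, however, we can decide exactly whether all ratios work. Put $a=\lambda_Gt_0$ and $b=\lambda_Bt_0$, so that $a<1<b$ and $ae^{-a}=be^{-b}$. Let $T$ be the unique root in $(0,a)$ of

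$$Te^{-T}=ae^{-a-rt_0}.$$

**Theorem 3.** *In the event-only model, $\Delta\mapsto p^\Delta$ is nondecreasing on $(0,\infty)$ if and only if*

$$rt_0\ \ge\ (a-T)(b-T).\tag{2}$$

*If (2) fails, then $p^\Delta<p^{t_0}$ for all $\Delta$ slightly larger than $t_0$.*

Thus, a reversal between any two intervals forces a reversal at $t_0$. Intuitively, with that interval the belief often returns exactly to its initial value at a visit. A DM who was initially indifferent gains nothing from such a visit.

As $r\to0$, we have $a-T\sim rt_0a/(1-a)$. Writing $h=\ln(\lambda_B/\lambda_G)$, condition (2) therefore holds for small $r$ if $e^h>1+h+h^2$, and fails for small $r$ under the reverse strict inequality. The dividing value is $\lambda_B/\lambda_G\approx6.01$.

For the multiple sclerosis rates quoted by Negoescu et al., $\lambda_B=1$ and $\lambda_G=0.5$ per year, $t_0$ is about 16.6 months. With $r=0.03$, we get $T\approx0.615$, and the two sides of (2) are about $0.042$ and $0.060$. The threshold is therefore not monotone for these rates. We make no claim that the reversal is clinically large.

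## D Value Functions

In this section, we explain why the preceding results concern policies rather than values. The other half of the original lemma has no analogue of Theorem 1.

**Proposition 1.** *In every instance of the event-only model, and for every non-integer $\rho>1$, there are $\Delta$ and $p$ such that $J^\Delta(p)<J^{\rho\Delta}(p)$.*

The construction uses long intervals and priors close to one. The useful time to stop is then nearly predictable, and only the coarser schedule has a visit near it.

## E Proofs

Note: We write $\{t\}=t-\lfloor t\rfloor$ and $x(p)=\ln\frac{p(m_G-m_0)}{(1-p)(m_0-m_B)}$. For $\rho>1$, we use the bounded function

$$K_\rho(t)\overset{\text{def}}{=}\lfloor t\rfloor-\rho\lfloor t/\rho\rfloor .$$

**Proof of Lemma 1.** The safe arm freezes the belief, so the DM faces a stopping problem. With $\tau$ ranging over stopping times in $\{\Delta,2\Delta,\dots,\infty\}$, let

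$$C(x)=\sup_\tau\big[e^x\,\mathbb E_G(1-e^{-r\tau})-\mathbb E_B(1-e^{-r\tau})\big].$$

Then $rJ^\Delta(p)=m_0+(1-p)(m_0-m_B)\,C(x(p))^+$. The function $C$ is continuous and strictly increasing. It is negative for very negative $x$ and positive for $x>0$, so it has a unique zero $x^*$.

By discounted dynamic programming, it is optimal to stop at the first visit with $x(p)+X_t\le x^*$. Hence $C(x^*)$ is attained by the first positive visit $\tau$ with $X_\tau\le0$, and

$$e^{x^*}=\frac{1-\mathbb E_Be^{-r\tau}}{1-\mathbb E_Ge^{-r\tau}}.$$

The Sparre Andersen identity (Feller 1971, Section XII.7) states that

$$1-\mathbb E_\theta e^{-r\tau}=\exp\Big(-\sum_{n\ge1}\frac{e^{-rn\Delta}}{n}\,\mathbb P_\theta(X_{n\Delta}\le0)\Big).$$

Since $V(t)=\mathbb P_B(X_t\le0)-\mathbb P_G(X_t\le0)$, we obtain $x^*=-S(\Delta)$. □

**Proof of Lemma 2.** The claim is that $A_{n-3}-A_n\ge\frac43(A_{n-1}-A_n)$. After conditioning on the unordered sample, we may assume that we sample without replacement from a fixed population with mean $\bar x$. Changing all signs preserves the differences $A_j-A_k$. We may thus assume that $\bar x\le0$, so that $A_n=0$.

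Call an item *pivotal* if deleting it leaves a positive sum, and let $l$ be the number of such items. We have $l<n$, and the claim is trivial if $l=0$. Replace each item by the mean of its class, pivotal or not. This preserves $A_n$ and $A_{n-1}$, and by Jensen's inequality it does not increase $A_{n-3}$. Rescale so that the two values differ by one.

Delete three items at random, one after another. Let $N$ count the pivotal items among them, and set

$$\mu=\mathbb EN=3l/n,\qquad z=\mu-(n-3)\bar x\ge\mu .$$

The mean of the remaining items is $(N-z)/(n-3)$. These means form a martingale along the deletions. Hence $A_{n-1}$ is the expectation of the final mean on the event that the first deleted item is pivotal. By symmetry,

$$A_{n-3}=\frac{\mathbb E(N-z)^+}{n-3},\qquad A_{n-1}=\frac{\mathbb E[N(N-z)]}{3(n-3)}.$$

It remains to prove that

$$9\,\mathbb E(N-z)^+\ge4\,\mathbb E[N(N-z)]\qquad\text{for }z\ge\mu.\tag{3}$$

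Both sides are affine between integers, and the right side is nonpositive for $z\ge3$. Three cases therefore suffice. Write $P_j=\mathbb P(N=j)$.

*Case $z=1\ge\mu$.* Here (3) reads $P_2\ge6P_3$. We have $n-l\ge2l$, so if $P_3>0$, then $P_2/P_3=3(n-l)/(l-2)\ge6$.

*Case $z=2\ge\mu$.* Here (3) reads $4P_1\ge3P_3$. We have $n-l\ge l/2$, so if $P_3>0$, then

$$\frac{P_1}{P_3}=\frac{3(n-l)(n-l-1)}{(l-1)(l-2)}\ge\frac{3l}{4(l-1)}.$$

*Case $z=\mu$.* Let $w_j=\mathbb E[(N-\mu)\mathbb 1\{N>j\}]/\operatorname{Var}N$ for $j=0,1,2$. These numbers sum to one, and (3) reads $\max_jw_j\ge4/9$. The hypergeometric probabilities give

$$(w_0,w_1,w_2)=\frac{\big((n-l-1)(n-l-2),\ \ 2(l-1)(n-l-1),\ \ (l-1)(l-2)\big)}{(n-2)(n-3)},$$

so $w_1^2\ge4w_0w_2$. Suppose that all three are below $4/9$. Then $w_0+w_2>5/9$ and $(\frac49-w_0)(\frac49-w_2)>0$, whence $w_0w_2>4/81$. This forces $w_1>4/9$, a contradiction.

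For sharpness, take $\bar x=0$ and $l=n/3$. As $n\to\infty$, we get $A_{n-3}/A_{n-1}=3\max_jw_j\to4/3$. □

**Lemma 3.** *Let $\rho>1$, and let $\nu$ be a nonatomic measure on $(0,\infty)$ that is finite on $[1,\infty)$. For a positive non-integer multiple $n+y$ of $\rho$, with $n$ an integer and $0<y<1$, put*

$$\nu_*=\nu[n+y,n+1],\qquad \nu_0=\nu[n,n+y],\qquad \nu_j=\nu[n-j,n-j+1]\quad(1\le j<n).$$

*If every such multiple satisfies*

$$\sum_{j=0}^{n-1}(\rho-y-j)^+\,\nu_j\ \ge\ y\,\nu_*,\tag{4}$$

*then $\int K_\rho\,d\nu\ge0$. In particular, this holds when $\nu$ has a nonincreasing density.*

**Proof of Lemma 3.** Partition the half-line into the cells $\big[\lceil(k-1)\rho\rceil,\lceil k\rho\rceil\big)$, $k\ge1$, and write $k\rho=n+y$. In the $k$-th cell, $K_\rho(t)=\lfloor t\rfloor-(k-1)\rho\ge0$ for $t<k\rho$, and $K_\rho(t)=-y$ afterwards. The integral over the cell is thus nonnegative if $y=0$. Otherwise, it equals the left side of (4) minus the right side. For a nonincreasing density, $(1-y)\nu_0\ge y\nu_*$, which implies (4). □

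**Proof of Theorem 1 and Corollary 1.** Call a continuous nonincreasing function $F\ge0$ on $(0,\infty)$ *regular* if

$$F(u-s)-F(u)\le3\big(F(u-3s)-F(u-s)\big)\qquad\text{whenever }u/s\in\{4,5,\dots\}.\tag{5}$$

For an integrable Lévy process $Z$, the function $F(t)=\mathbb EZ_t^+/t$ is continuous. It is nonincreasing by exchangeability of increments and Jensen's inequality. Lemma 2, applied to increments of length $s$, shows that it is regular.

Multiplication by $e^{-\gamma t}$, with $\gamma\ge0$, preserves regularity. Indeed, (5) bounds the mass that $-dF$ gives to an interval by three times the mass of an earlier, longer interval. The measure $\gamma F\,dt$ obeys the same bound, and multiplying by a nonincreasing weight preserves it. Hence $-d(e^{-\gamma t}F)=e^{-\gamma t}(\gamma F\,dt-dF)$ obeys it too.

For $0<\eta<1$, write $\mathbb E_Be^{\eta X_t}=e^{-\kappa(\eta)t}$, where $\kappa(\eta)\ge0$ by Jensen's inequality. Under the law $\mathbb P_\eta$ with density $e^{\eta X_t+\kappa(\eta)t}$ relative to $\mathbb P_B$, the process $X$ is Lévy and integrable. Since $V(t)=\mathbb E_B(e^{X_t}-1)^+$ and $(e^x-1)^+=\int_0^1x^+e^{\eta x}d\eta$, we have

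$$f(t)=\int_0^1e^{-(r+\kappa(\eta))t}\,\frac{\mathbb E_\eta X_t^+}{t}\,d\eta .$$

Also, $V$ is continuous by Scheffé's lemma. Therefore $f$ is regular, and $f(\infty)=0$.

Choose the time unit so that $\Delta=1$, and let $\nu=-df$. Tonelli's theorem gives $S(\rho)=\int\rho\lfloor t/\rho\rfloor\,d\nu$, so

$$S(1)-S(\rho)=\int K_\rho\,d\nu.\tag{6}$$

We verify (4) for $\rho\ge4$, in which case $n\ge4$. Take $u=n+1$ and any $s\in\{1,\frac12,\frac13\}$ with $s\ge1-y$. By (5), $\nu[u-3s,u]\ge\frac43\nu[u-s,u]\ge\frac43\nu_*$. Hence $\nu[u-3s,n+y]\ge\nu_*/3$. We choose $s$ as follows.

| Range of $y$ | $s$ | Lower bound on the weight of $[u-3s,n+y]$ in (4) |
|---|---|---|
| $(0,\frac12]$ | $1$ | $2-y$ |
| $(\frac12,\frac23]$ | $\frac12$ | $3-y$ |
| $(\frac23,1)$ | $\frac13$ | $4-y$ |

In every row the weight is at least $3y$, so (4) holds. Theorem 1 now follows from (1) and (6).

For Corollary 1, the identity of Spitzer (1956) gives $\mathbb E\sup_nZ_{n\Delta}=\sum_{n\ge1}\mathbb EZ_{n\Delta}^+/n$, which is finite under the stated assumptions. The same argument applies with $f(t)=\mathbb EZ_t^+/t$, which is regular and tends to zero. □

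Note: In the remaining proofs, time is measured in units of $t_0$. Thus $h=b-a=\ln(b/a)$ and $X_t=h(t-N_t)$, where $N_t$ counts life events. Put

$$\pi_k(z)=e^{-z}z^k/k!,\qquad q(t)=\pi_{\lfloor t\rfloor}(t),\qquad I(\lambda)=\lambda-1-\ln\lambda,\qquad I_0=I(a)=I(b).$$

The function $q$ decreases continuously from 1 to 0, and $-q'(t)=\{t\}q(t)/t$. For $t=k+x$, with $k$ an integer and $0\le x<1$, we have $\pi_k(\lambda t)=q(t)e^{-I(\lambda)t}\lambda^{-x}$. Since $V(t)=\mathbb P_G(N_t\le k)-\mathbb P_B(N_t\le k)$, the function $V$ and its right derivative $v$ satisfy

$$\frac{V(t)}t=\int_a^b\pi_k(\lambda t)\,d\lambda,\qquad v(t)=b\pi_k(bt)-a\pi_k(at)=q(t)e^{-I_0t}\big(b^{1-x}-a^{1-x}\big).\tag{7}$$

In particular, $v(k+x)$ is nonnegative and decreases in both $k$ and $x$.

**Proof of Theorem 2(i).** We first show that $\nu=-df$ has the following property:

$$\text{for each }s>0,\quad t\mapsto\nu[s,t]/(t-s)^2\ \text{ is nonincreasing on }(s,\infty).\tag{8}$$

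Let $F(t)=V(t)/t$ and $g=-F'=(F-v)/t$, so that $g\le F/t$. Differentiating (7) gives

$$g(t)=x\,\frac{F(t)}t+\int_a^b(\lambda-1)\pi_k(\lambda t)\,d\lambda
=x\,\frac{F(t)}t+q(t)\int_0^{I_0}\big(b_i^{1-x}-a_i^{1-x}\big)e^{-it}\,di,$$

where $a_i<1<b_i$ solve $I(\lambda)=i$. The last term is nonnegative and nonincreasing on each $[k,k+1)$. Hence $F$ is nonincreasing, and for non-integer $t$ with $k=\lfloor t\rfloor$,

$$g(u)\ge\frac{u-k}{t-k}\,g(t)\quad(k<u\le t),\qquad g(u)\ge\{u\}\frac{F(u)}u\ge\{u\}\,g(t)\quad(u<k).$$

The mean of $\{u\}$ over any interval ending at an integer is at least $\frac12$. Therefore $2\int_s^tg\ge(t-s)g(t)$ for all $s<t$. This inequality also holds for the nonincreasing function $rF$, and it survives addition and multiplication by $e^{-rt}$. So it holds for $-f'=e^{-rt}(rF+g)$, which proves (8).

Property (8) does not depend on the time unit. We may thus take $\Delta=1$ and verify (4), and it is enough to do so with $\varphi$ in place of $\rho$ in the weights. By (8), $\nu_0+\nu_*\le\nu_0/y^2$, that is,

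$$y\nu_*\le(1/y-y)\,\nu_0.\tag{9}$$

This settles the cases $\nu_0=0$ and $y\ge1/\varphi$.

Otherwise $y<1/\varphi=\varphi-1$, and so $n\ge2$. Put $M(t)=\nu[n-1,n+t]$ and $\sigma=y^2\nu_1/\nu_0$. By (8), both $(M(t)-\nu_1)/t^2$ and $M(t)/(1+t)^2$ are nonincreasing for $t>0$. We need

$$(\varphi-y)\nu_0+(\varphi-1-y)\nu_1\ge y\nu_*,\qquad\text{or equivalently}\qquad\varphi M(y)\ge\nu_1+yM(1).$$

*If $\sigma\ge1$*, then $(\varphi-1-y)\nu_1\ge(1-\varphi y)\nu_0/(\varphi y^2)\ge(1/y-\varphi)\nu_0$, and (9) gives the first form.

*If $\sigma\le y$*, then $\nu_1\le M(y)/(1+y)$ and $M(1)\le4M(y)/(1+y)^2$. Hence

$$\nu_1+yM(1)\le\frac{1+5y}{(1+y)^2}M(y)\le\frac{25}{16}M(y)\le\varphi M(y).$$

*If $y<\sigma<1$*, then $M(\sigma)\le\nu_1+\nu_0\sigma^2/y^2=(1+\sigma)\nu_1$. It follows that $M(1)\le4\nu_1/(1+\sigma)\le2\nu_1/\sqrt\sigma$, and so

$$\varphi M(y)-\nu_1=\nu_1\Big(\frac1\varphi+\frac{\varphi y^2}{\sigma}\Big)\ge\frac{2y\nu_1}{\sqrt\sigma}\ge yM(1).\qquad\square$$

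**Proof of Theorem 2(ii).** As $h,r\to0$, we have $a,b\to1$, and (7) gives $f/h\to q$ pointwise. Since $f(0+)=h$, the probability measures $\nu/h$ converge weakly to $-dq$. The function $K=K_{5/4}$ is bounded and almost everywhere continuous, so (6) yields

$$\frac{S(1)-S(5/4)}h\ \longrightarrow\ L\overset{\text{def}}{=}\int_0^\infty K(t)\{t\}\,\frac{q(t)}t\,dt.$$

The function $K$ has period 5 and vanishes on $[0,1)$. Its other values are as follows.

| Interval | $[1,\frac54)$ | $[\frac54,2)$ | $[2,\frac52)$ | $[\frac52,3)$ | $[3,\frac{15}4)$ | $[\frac{15}4,4)$ | $[4,5)$ |
|---|---|---|---|---|---|---|---|
| $K$ | $1$ | $-\frac14$ | $\frac34$ | $-\frac12$ | $\frac12$ | $-\frac34$ | $\frac14$ |
| $128\int K(t)\{t\}dt$ | $4$ | $-15$ | $12$ | $-24$ | $18$ | $-21$ | $16$ |

Starting at $t=3$, the partial sums over one period are $18,-3,13,17,2,14,-10$. Thus $\int_3^uK(t)\{t\}dt\le18/128$ for all $u\ge3$. Since $q(t)/t$ decreases to zero, integration by parts bounds the contribution of $[3,\infty)$ to $L$ by $\frac{18}{128}\cdot\frac{q(3)}3$. Integrating exactly over $[0,3]$, we obtain

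$$\begin{aligned}L&\le q(1)-\tfrac54q(\tfrac54)+q(2)-\tfrac54q(\tfrac52)+\tfrac{35}{64}q(3)\\&<0.3679-0.4476+0.2707-0.3206+0.1226<0.\end{aligned}$$

Hence $S(1)<S(5/4)$ for small $h$ and $r$. □

**Proof of Theorem 3.** Since $0\le v\le h$, the function $S$ is locally Lipschitz on $(0,\infty)$, with right derivative

$$S'(\Delta)=\sum_{n\ge1}e^{-rn\Delta}(v-rV)(n\Delta).$$

We show that (2) is equivalent to $S'(1)\le0$, and that it implies $S'(\Delta)\le0$ for every $\Delta$. By (1), this proves the theorem.

*Step 1: A bound that is exact at $\Delta=1$.* For $x\ge0$, put $v_k(x)=v(k+x)\mathbb 1\{x<1\}$ and $V_k(x)=\int_0^xv_k$. Define

$$C_k(s)=\sum_{j\ge0}e^{-r(s+j\Delta)}(v_k-rV_k)(s+j\Delta).$$

We have $(v-rV)(t)=\sum_{k\le t}(v_k-rV_k)(t-k)$ and $v(0)=h$. Therefore

$$S'(\Delta)+h=\sum_{k\ge0}e^{-rk}\,C_k\big(\Delta\lceil k/\Delta\rceil-k\big).$$

Because $v_k$ is nonincreasing, $V_k(j\Delta)\le\Delta\sum_{i<j}v_k(i\Delta)$. It follows that

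$$C_k(0)\ge\Big(1-\frac{r\Delta}{e^{r\Delta}-1}\Big)\sum_{j\ge0}e^{-rj\Delta}v_k(j\Delta)\ge0.$$

Because $v_k-rV_k$ is nonincreasing, $C_k(s)\le e^{-rs}C_k(0)\le C_k(0)$ for $s\ge0$. With $w=\sum_ke^{-rk}v_k$, we conclude that

$$S'(\Delta)\le U(\Delta)\overset{\text{def}}{=}w(0)-h+\sum_{j\ge1}e^{-rj\Delta}\Big(w(j\Delta)-r\int_0^{j\Delta}w\Big),\tag{10}$$

with equality at $\Delta=1$.

Lagrange inversion gives the classical identity

$$\sum_{k\ge0}\frac{(k+x)^k}{k!}\,(Te^{-T})^k=\frac{e^{xT}}{1-T}\qquad(0<T<1)$$

(Pólya & Szegő 1972, Part III). Put $a'=a-T$ and $b'=b-T$, and note that $ae^{-a'}=be^{-b'}=Te^r$. For $0\le x\le1$, equation (7) then yields

$$w(x)=\frac{be^{-b'x}-ae^{-a'x}}{1-T}=\frac{hTe^r}{1-T}\,\psi(1-x),\qquad\psi(y)\overset{\text{def}}{=}\frac{e^{b'y}-e^{a'y}}h.$$

Direct integration gives $\int_0^1\psi=(1-e^{-r})/(a'b')$. Writing $\Omega=\int_0^1w$, we find

$$S'(1)=U(1)=\frac{hT}{1-T}-\frac{r\Omega}{e^r-1}=\frac{hT}{1-T}\Big(1-\frac r{a'b'}\Big).\tag{11}$$

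Thus $S'(1)>0$ exactly when (2) fails. From now on, we assume (2).

*Step 2: Intervals $\Delta>1$.* Let $\ell$ interpolate $v-rV$ linearly between the nonnegative integers. The ratios $v(k+1)/v(k)=e^{-1-I_0}(1+1/k)^k$ increase with $k$ and stay below one, where the last factor is 1 at $k=0$. The increments $V(k+1)-V(k)$ are positive and decrease with $k$. Hence $\ell$ is bounded, convex and decreasing.

Moreover, $v-rV\le\ell$. Indeed, $V$ is concave on each $[k,k+1]$. Also,

$$b^{1-x}-a^{1-x}=(1-x)\int_a^b\lambda^{-x}d\lambda\le(1-x)h,$$

since the integral is convex in $x$ and equals $h$ at $x=0$ and $x=1$. So $v(k+x)\le(1-x)v(k)$.

Let $Y_\Delta$ be a random variable with $\mathbb P(Y_\Delta>t)=e^{-r\Delta\lfloor t/\Delta\rfloor}$. Convexity of the exponential gives

$$\mathbb E\ell(Y_1)-\mathbb E\ell(Y_\Delta)=\int_0^\infty|\ell'|\big(e^{-r\Delta\lfloor t/\Delta\rfloor}-e^{-r\lfloor t\rfloor}\big)dt\ \ge\ r\int_0^\infty K_\Delta(t)\,|\ell'(t)|\,e^{-r\lfloor t\rfloor}dt.$$

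The last integral is nonnegative by Lemma 3, because $|\ell'(t)|e^{-r\lfloor t\rfloor}$ is nonincreasing. Therefore

$$(e^{r\Delta}-1)S'(\Delta)=\mathbb E(v-rV)(Y_\Delta)\le\mathbb E\ell(Y_1)=(e^r-1)S'(1)\le0.$$

*Step 3: An averaging inequality for $\Delta<1$.* Put $\varepsilon=1-\Delta$ and $\beta=(1-e^{-r\varepsilon})/(1-e^{-r})$. We claim that

$$w(x)\le\frac\beta\Delta\int_{x-\Delta}^xw\qquad\text{for all }x\ge\Delta.\tag{12}$$

This is trivial for $x\ge1$. Since $\psi$ is log-concave, $\int_y^{y+\Delta}\psi/\psi(y)$ is nonincreasing in $y>0$. It thus suffices to show that $\int_\varepsilon^1\psi\ge\Delta\psi(\varepsilon)/\beta$.

Let $e_0=(1-e^{-r})/r<1$. By (2) and the bound $\psi(y)\ge y$, we have $\int_0^1\psi\ge\max(e_0,\frac12)$. The function $Q(c)=\int_0^1ye^{cy}dy$ increases from $\frac12$ to $1$ on $[0,1]$, so we can choose $c\in[0,1]$ with $Q(c)=\max(e_0,\frac12)$.

The function

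$$\zeta(y)=\frac{\psi(y)}{ye^{cy}}=\frac1h\int_{a'}^{b'}e^{(s-c)y}ds$$

is convex. Under the weight $ye^{cy}$, its mean over $[0,1]$ is at least $1=\zeta(0)$. Its mean over $[\varepsilon,1]$ is then at least $\zeta(\varepsilon)$. For otherwise, convexity would make $\zeta$ decreasing on $[0,\varepsilon]$, and its mean over $[0,1]$ would be below $\zeta(0)$. Consequently,

$$\begin{aligned}\frac{\int_\varepsilon^1\psi}{\Delta\,\psi(\varepsilon)}&\ge\int_0^1\Big(1+\frac{u\Delta}\varepsilon\Big)e^{c\Delta u}du\\&=1+\frac{Q(c)\Delta}\varepsilon+\sum_{n\ge1}\frac{c^n}{n!}\Big(\frac{\Delta^n}{n+1}-\frac{\Delta+\dots+\Delta^n}{n+2}\Big).\end{aligned}$$

The first coefficient of the series is positive, and all the others are negative. The series vanishes at $c=1$, where the integral equals $1/\varepsilon$. It is therefore nonnegative for $c\in[0,1]$.

Finally, $1+e_0\Delta/\varepsilon\ge1/\beta$. This is equivalent to $\chi(r)\ge\chi(r\varepsilon)$ for $\chi(u)=(1-e^{-u})^{-1}-u^{-1}$, and $\chi'(u)=u^{-2}-(2\sinh\frac u2)^{-2}>0$. Hence (12) holds.

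*Step 4: Intervals $\Delta<1$.* Let $W(x)=w(x)+r\int_x^\infty w$. This function is nonincreasing, and $\int_0^\infty e^{-rx}W(x)\,dx=\Omega$. By integrating (12), we see that $W$ satisfies (12) as well. Chebyshev's integral inequality for two nonincreasing functions then gives

$$e^{-rj\Delta}W(j\Delta)\le\frac{\beta r}{e^{r\Delta}-1}\int_{(j-1)\Delta}^{j\Delta}e^{-rx}W(x)\,dx\qquad(j\ge1).$$

We have $w(x)-r\int_0^xw=W(x)-r\Omega$ and $1-\beta=(e^{r\Delta}-1)/(e^r-1)$. Summing over $j$ in (10) and using (11), we obtain

$$S'(\Delta)\le U(\Delta)\le\frac{hT}{1-T}-\frac{(1-\beta)\,r\Omega}{e^{r\Delta}-1}=U(1)\le0.\qquad\square$$

**Proof of Proposition 1.** Let $x=x(p)$ and $Y_t=x+X_t$. Up to the factor $(1-p)(m_0-m_B)/r$, stopping at $\tau$ improves on never stopping by $\mathbb E_B[e^{-r\tau}(1-e^{Y_\tau});\tau<\infty]$. Put $\Gamma(t)=\mathbb E_B[e^{-rt}(1-e^{Y_t})^+]$. The optimal improvement is at least $\Gamma(\rho\Delta)$ under the coarse schedule, and at most $\sum_{n\ge0}\Gamma(n\Delta)$ under the fine one.

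Choose $\eta>0$ with $b(e^{\eta h}-1)-\eta h=r$. Under the law $\mathbb Q$ with density $e^{-rt-\eta X_t}$ relative to $\mathbb P_B$, events arrive at rate $be^{\eta h}>1$, and

$$e^{\eta x}\Gamma(t)=\mathbb E_{\mathbb Q}\big[e^{\eta Y_t}(1-e^{Y_t})^+\big].$$

Let $\mu=h(be^{\eta h}-1)$, and choose $p$ so that $x=\mu\rho\Delta$. Then $Y_{\rho\Delta}$ is $-h$ times a centered Poisson variable under $\mathbb Q$. By Stirling's formula, it lies in $[-2h,-h)$ with probability of order $\Delta^{-1/2}$ as $\Delta\to\infty$. Thus $e^{\eta x}\Gamma(\rho\Delta)\ge c_1\Delta^{-1/2}$ for some $c_1>0$ and all large $\Delta$.

On the other hand, for $|s|\le\eta$,

$$e^{\eta x}\Gamma(n\Delta)\le\mathbb E_{\mathbb Q}e^{sY_{n\Delta}}\le\exp\big(\Delta[s\mu(\rho-n)+c_2ns^2]\big),$$

where $c_2$ depends only on the instance. Since $\rho$ is not an integer, $|n-\rho|\ge\delta(n+1)$ for some $\delta>0$ and all $n\ge0$. Take $s$ of a fixed small modulus, with the sign of $n-\rho$. The bound is then at most $e^{-c_3(n+1)\Delta}$ for some $c_3>0$. Its sum over $n$ is exponentially small in $\Delta$, so $J^\Delta(p)<J^{\rho\Delta}(p)$ for large $\Delta$. □
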